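\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A Single-Exponential FPT Approximation for Correlation Clustering with the Ratio of Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single-Exponential FPT Approximation for Correlation Clustering}
\institute{}
\maketitle

\begin{abstract}
Correlation Clustering asks for a partition of a graph with $\langle+\rangle$ and $\langle-\rangle$ edges that contradicts as few labels as possible. Small constant approximation ratios are known for complete graphs, whereas every constant ratio is Unique-Games hard on general graphs. For graphs that become complete after deleting $k$ vertices, Zhou, Zhang and Guo gave a $76057.3$-approximation in $2^{O(k^3)}\cdot\poly(n)$ time.

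We improve the ratio, the running time and the parameter simultaneously. For every fixed $\varepsilon>0$, we turn any polynomial-time $\alpha$-approximation for complete graphs into an $(\alpha+\varepsilon)$-approximation for general graphs running in $2^{O(\kappa)}\cdot\poly(n)$ time. Here $\kappa\le k$ is the vertex-deletion distance to a disjoint union of complete graphs. The reduction is deterministic. It yields ratio $1.485+\varepsilon$ from the best published algorithm for complete graphs, and a ratio below $4/3$ from a recent preprint. Up to $\varepsilon$, no FPT algorithm can have a better ratio without also improving the ratio for complete graphs.

\keywords{Correlation clustering \and Missing edges \and Parameterized approximation \and Cluster vertex deletion.}
\end{abstract}

\section{Introduction}

Correlation Clustering, proposed by Bansal, Blum and Chawla~\cite{BBC}, is a standard model for grouping items from pairwise comparisons. The items are the $n$ vertices of a graph. An edge labeled $\langle+\rangle$ asks for its ends to be placed together, and an edge labeled $\langle-\rangle$ asks for them to be placed apart. One looks for a partition, with any number of parts, that violates the fewest requests.

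On complete graphs the problem is APX-hard~\cite{CGW}. The first constant ratio~\cite{BBC} was lowered to $4$~\cite{CGW}, $2.5$~\cite{ACN}, $2.06$~\cite{CMSY} and $1.994+\varepsilon$~\cite{CLN}. Cao et al.~\cite{Cao} reached $1.485+\varepsilon$ by means of the cluster LP. In recent preprints, Garc\'ia-Soriano and Schohn~\cite{GS} obtain $1.3865+\varepsilon$, and Azizeddin and Kipouridis~\cite{AK} obtain $4/3-10^{-63}$ with a computer-assisted analysis.

The problem is harder when some comparisons are missing. On general graphs it is equivalent to Multicut and has an $O(\log n)$-approximation~\cite{CGW,DEFI}, and every constant ratio is Unique-Games hard~\cite{CKKRS}. A natural measure of the missing information is the least number $k$ of vertices whose deletion leaves a complete graph. Bodlaender et al.~\cite{Bod} used it, together with the solution cost, for kernelization; see~\cite{GK} for smaller parameters. Lifting approximation algorithms from a graph class to nearby graphs has been studied for packing and covering problems by Inamdar et al.~\cite{Ina}.

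The work closest to ours is by Zhou, Zhang and Guo~\cite{ZZG}, who gave a $76057.3$-approximation in $2^{O(k^3)}\cdot\poly(n)$ time. We know of no later improvement in the literature. They asked for a smaller ratio. They also proposed as a parameter the least number $\kappa$ of vertices whose deletion leaves a cluster graph, that is, a disjoint union of complete graphs. The labels inside these complete graphs are arbitrary. Clearly $\kappa\le k$, and two disjoint complete graphs of equal size have $\kappa=0$ and $k=n/2$.

\textbf{Our contributions.}
We settle both questions. From any polynomial-time $\alpha$-approximation for complete graphs and any fixed $\varepsilon>0$, we obtain an $(\alpha+\varepsilon)$-approximation for general unweighted graphs in $2^{O(\kappa)}\cdot\poly(n)$ time (Theorem~\ref{thm:main}). The ratio thus drops from $76057.3$ to $1.485+\varepsilon$ using~\cite{Cao}, and below $4/3$ using~\cite{AK}. The time is polynomial whenever $\kappa=O(\log n)$. It also follows that the FPT approximation threshold, for either parameter, equals the polynomial-time threshold on complete graphs (Corollary~\ref{cor:threshold}).

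From~\cite{ZZG} we keep three ideas: guessing how the deleted vertices are partitioned, treating a cluster differently when the deleted vertices are a small minority in it, and exploring the other clusters along $\langle+\rangle$ edges. We use neither their multiway cut step nor their clean clusters, each of which costs a constant factor. Our two enumeration procedures are deterministic, but were motivated by the random contraction method of Karger and Stein~\cite{KS}. The other tools are credited where they appear.

\section{Preliminaries}

Let $G=(V,E)$ be a simple graph whose edges are \emph{positive} (labeled $\langle+\rangle$) or \emph{negative} (labeled $\langle-\rangle$). The words ``complete'' and ``clique'' refer to $E$ regardless of labels. Let $G^+=(V,E^+)$ be the graph of positive edges and $\deg^+(v)$ the degree of $v$ in it. For disjoint $X,Y\subseteq V$, let $e^+(X,Y)$ be the number of positive edges between $X$ and $Y$. We write $X\sd Y$ for the symmetric difference.

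A \emph{clustering} $\cC$ is a partition of $V$. The cluster containing $v$ is $\cC(v)$, and the partition induced on $X\subseteq V$ is $\cC|_X$. A \emph{mistake} is a positive edge between clusters or a negative edge inside a cluster. Let $m_G(\cC)$ be the number of mistakes and $\opt(G)$ its minimum. For a partition $\cP$ of a set $B\subseteq V$, let $\opt(G,\cP)$ be the minimum over the clusterings with $\cC|_B=\cP$.

We fix a constant $\alpha\ge1$ and a polynomial-time $\alpha$-approximation algorithm for complete graphs, called \texttt{base}. It may be randomized. If its ratio or running time is bounded only in expectation, then our bounds also hold in expectation. We fix $0<\varepsilon\le 1/2$ and set
\[
r=\lceil 8\alpha/\varepsilon\rceil .
\]

We need two known results. For a symmetric nonnegative weight function $W$ on pairs of distinct elements of $B$ and a partition $\cP$ of $B$, let $W(\cP)$ be the total weight of the unordered pairs separated by $\cP$. The first result is the sparsification theorem of Batson, Spielman and Srivastava, applied to the cuts defined by the parts of $\cP$.

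\begin{lemma}[\cite{BSS}]\label{lem:bss}
Fix $0<\gamma<1$. Given $W$, one can compute in deterministic polynomial time a weighted graph $\widetilde W$ on $B$ with $O(|B|/\gamma^2)$ edges such that $W(\cP)\le\widetilde W(\cP)\le(1+\gamma)W(\cP)$ for every partition $\cP$ of $B$.
\end{lemma}

Next, let $H$ be a graph with $B\subseteq V(H)$ and with conductances $c_{uv}>0$ on its edges. Put $c(v)=\sum_{u\in N_H(v)}c_{uv}$. A \emph{$B$-walk} is a walk $v_0,\dots,v_\ell$ whose ends are distinct vertices of $B$ and whose inner vertices are outside $B$. Its \emph{weight} is
\[
\prod_{i=1}^{\ell}c_{v_{i-1}v_i}\Big/\prod_{i=1}^{\ell-1}c(v_i).
\]
Let $W_H(s,t)$ be the total weight of the $B$-walks from $s$ to $t$. This symmetric function is known as the \emph{Schur complement} of $H$ onto $B$. Equivalently, $W_H(s,t)=\sum_{v\in N_H(s)}c_{sv}h_t(v)$, where $h_t(v)$ is the probability that $t$ is the first vertex of $B$ visited by the random walk from $v$. So $W_H$ can be computed in polynomial time by solving linear systems. The second result is the Dirichlet principle for effective conductance.

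\begin{lemma}[see {\cite[Chapter~2]{LP}}]\label{lem:dir}
For every $P\subseteq B$,
\[
\sum_{s\in P,\ t\in B\setminus P}W_H(s,t)=\min_{\theta}\sum_{uv\in E(H)}c_{uv}(\theta_u-\theta_v)^2,
\]
where $\theta\colon V(H)\to\mathbb R$ ranges over the functions equal to $1$ on $P$ and to $0$ on $B\setminus P$.
\end{lemma}

Summing the left side over the parts $P$ of a partition $\cP$ gives $2W_H(\cP)$.

\section{A Single-Exponential $(\alpha+\varepsilon)$-Approximation Algorithm}

A graph is a cluster graph exactly when it has no induced path on three vertices. By branching on such paths, we find in $3^\kappa\cdot\poly(n)$ time a set $B$ of $\kappa$ vertices such that the components $Q_1,\dots,Q_z$ of $G-B$ are cliques. As in~\cite{ZZG}, the vertices of $B$ are called \emph{bad} and the others \emph{good}.

Once the partition of $B$ is fixed, the cliques can be handled independently. There are $2^{\Theta(\kappa\log\kappa)}$ partitions, but Section~\ref{sec:list} shows that $2^{O(\kappa)}$ of them suffice, at a loss of a factor $1+2/r$. Section~\ref{sec:one} solves the problem for one clique and a given partition within a factor $\alpha(1+4/r)$. The overall algorithm is as follows.

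\medskip
\noindent\textbf{Algorithm \texttt{lift}}: clustering a general graph

Input: a labeled graph $G$.

Output: a clustering of $G$.
\begin{enumerate}
\item Compute $B$ and $Q_1,\dots,Q_z$. Let $G_i$ be $G[B\cup Q_i]$ without the edges inside $B$.
\item For each partition $\cP$ returned by \texttt{list\_partitions}$(G,B)$:
\begin{enumerate}
\item Compute $\cC_i=\texttt{one\_clique}(G_i,B,\cP)$ for $i=1,\dots,z$.
\item For each $P\in\cP$, unite the clusters of $\cC_1,\dots,\cC_z$ that contain $P$. Keep all other clusters unchanged.
\end{enumerate}
\item Return the best clustering formed in Step~2.
\end{enumerate}

\subsection{List Few Partitions of the Bad Vertices}\label{sec:list}

We do not try to find the partition of $B$ induced by an optimal clustering. A refinement of it is enough, provided that the optimal clusters can be split accordingly by cutting few positive edges. The Schur complement tells us which refinements have this property. Define the constants
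\[
L=8r,\qquad \lambda=(4rL+2)^{-2L},\qquad \gamma=\frac{\lambda}{2rL^2}.
\]

\noindent\textbf{Algorithm \texttt{list\_partitions}}: choosing the partitions to try

Input: a labeled graph $G$ and a set $B$ such that $G-B$ is a cluster graph.

Output: a list of partitions of $B$.
\begin{enumerate}
\item Compute $W=W_{G^+}$, with all conductances equal to $1$.
\item Compute $\widetilde W$ by Lemma~\ref{lem:bss}.
\item For each set $F$ of edges of $\widetilde W$, output the partition of $B$ into the connected components of $(B,F)$.
\end{enumerate}

The list has $2^{O(|B|/\gamma^2)}$ members. For the rest of this subsection, fix an optimal clustering $\cO$ and put $p=\opt(G)$. Call a partition $\cP$ of $B$ \emph{close} if it refines $\cO|_B$ and
\[
W(\cP)-W(\cO|_B)\le\gamma p .
\]
The left side is the $W$-weight of the pairs that $\cP$ separates and $\cO$ does not.

\begin{lemma}\label{lem:close}
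The list contains a close partition.
\end{lemma}

\begin{proof}
For each $O\in\cO$, apply Lemma~\ref{lem:dir} to $P=O\cap B$, and bound the minimum using the indicator function of $O$. Summing gives
\[
2W(\cO|_B)\le\sum_{O\in\cO}e^+(O,V\setminus O)\le2p .
\]
Let $F$ consist of the edges of $\widetilde W$ that lie inside clusters of $\cO$, and let $\cP$ be the partition listed for $F$. Then $\cP$ refines $\cO|_B$, and the two partitions separate the same edges of $\widetilde W$. Hence
\[
W(\cP)\le\widetilde W(\cP)=\widetilde W(\cO|_B)\le(1+\gamma)W(\cO|_B)\le W(\cO|_B)+\gamma p,
\]
as required.\qed
\end{proof}

Fix a close partition $\cP$. Take the graph on $V$ formed by the positive edges inside clusters of $\cO$, and let $\Gamma$ be the union of its components that meet $B$. A \emph{short path} is a path in $\Gamma$ with at most $L$ edges whose ends are bad vertices in different parts of $\cP$. We first show that there are few edge-disjoint short paths. The proof uses two classical devices: Doob's transform of a random walk, and a discrete form of Moser's estimate for the logarithm of a positive harmonic function~\cite{Moser}.

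\begin{lemma}\label{lem:short}
Every family of edge-disjoint short paths has at most $p/(rL)$ members.
\end{lemma}

\begin{proof}
For $v\in V(\Gamma)$, let $w_v$ be the probability that the simple random walk on $G^+$ from $v$ reaches $B$ before using an edge outside $\Gamma$. Then $0<w_v\le1$, with $w_v=1$ for bad $v$. For good $v$,
\begin{equation}\label{eq:harm}
\deg^+(v)\,w_v=\sum_{u\in N_\Gamma(v)}w_u .
\end{equation}
Consider the sum $\sum_{u\in N_\Gamma(v)}(w_u/w_v-1)$. For bad $v$ it is at most $0$. For good $v$ it equals $\deg^+(v)-\deg_\Gamma(v)$ by~\eqref{eq:harm}, which is the number of positive mistakes of $\cO$ at $v$. Adding over all $v\in V(\Gamma)$ gives
\begin{equation}\label{eq:xi}
\sum_{uv\in E(\Gamma)}\xi_{uv}\le2p,\qquad\text{where }\ \xi_{uv}=\frac{w_u}{w_v}+\frac{w_v}{w_u}-2\ge0 .
\end{equation}

Give each edge $uv$ of $\Gamma$ the conductance $c_{uv}=w_uw_v$. By~\eqref{eq:harm}, a good vertex has $c(v)=\deg^+(v)w_v^2$. So the factors $w$ cancel in the weight of a $B$-walk $v_0,\dots,v_\ell$ in $\Gamma$. What remains is $\prod_{i=1}^{\ell-1}1/\deg^+(v_i)$, the weight of the same walk in $G^+$. Therefore $W_\Gamma(s,t)\le W(s,t)$ for all distinct $s,t\in B$. Moreover, $W_\Gamma(s,t)=0$ when $\cO$ separates $s$ and $t$. Since $\cP$ is close,
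\begin{equation}\label{eq:upper}
W_\Gamma(\cP)\le\gamma p .
\end{equation}

Suppose there are $f>p/(rL)$ edge-disjoint short paths. Discard those on which the sum of $\xi$ exceeds $4rL$. By~\eqref{eq:xi}, at most $p/(2rL)<f/2$ paths are discarded. On a remaining path, the values of $w$ at consecutive vertices differ by a factor of at most $4rL+2$, and $w=1$ at the ends. Thus $w\ge(4rL+2)^{-L}$ along the path, and all its conductances are at least $\lambda$.

If $\theta$ is $1$ at one end of such a path and $0$ at the other, then its edges contribute at least $\lambda/L$ to $\sum c_{uv}(\theta_u-\theta_v)^2$, by the Cauchy--Schwarz inequality. Now apply Lemma~\ref{lem:dir} to $\Gamma$ and each part of $\cP$. The paths are edge-disjoint and each contributes for two parts, so
\[
W_\Gamma(\cP)\ge\frac f2\cdot\frac\lambda L>\frac{\lambda p}{2rL^2}=\gamma p .
\]
This contradicts~\eqref{eq:upper}.\qed
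\end{proof}

It remains to cut the long paths. Here we use the cliques. Two vertices of one clique and one cluster that are not joined by a positive edge form a mistake of $\cO$, and these mistakes will pay for the cut.

\begin{lemma}\label{lem:split}
Every close partition $\cP$ satisfies $\opt(G,\cP)\le(1+2/r)\opt(G)$.
\end{lemma}

\begin{proof}
Let $F_0$ be the edge set of a maximal family of edge-disjoint short paths, and put $\Gamma'=\Gamma-F_0$. By Lemma~\ref{lem:short}, $|F_0|\le p/r$. By maximality, different parts of $\cP$ are at distance more than $L=8r$ in $\Gamma'$.

For $P\in\cP$, a component $Q$ of $G-B$ and $1\le j\le4r$, let $D_j(P,Q)$ be the set of vertices of $Q$ at distance exactly $j$ from $P$ in $\Gamma'$. These sets, which may be empty, are pairwise disjoint over all triples $(P,Q,j)$. Each $D_j(P,Q)$ lies in the cluster of $\cO$ that contains $P$.

Fix $P$ and $Q$, and write $D_j=D_j(P,Q)$. Let $x(P,Q)$ be the minimum of $|D_j||D_{j+1}|$ over $1\le j<4r$, and let $j(P,Q)$ be an index attaining it. For each of the $r$ indices $j=1,5,\dots,4r-3$,
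\[
|D_j||D_{j+2}|+|D_{j+1}||D_{j+3}|\ge2\sqrt{|D_j||D_{j+1}||D_{j+2}||D_{j+3}|}\ge2x(P,Q).
\]
The left side counts pairs of vertices of $Q$ whose distances from $P$ differ by two. Such a pair is an edge of $G$ inside a cluster of $\cO$, but it is not an edge of $\Gamma'$. So it is a negative mistake of $\cO$ or belongs to $F_0$. No pair is counted twice as $P$, $Q$ and $j$ vary. Hence
\begin{equation}\label{eq:layers}
\sum_{P,Q}x(P,Q)\le\frac{p+|F_0|}{2r}\le\frac pr .
\end{equation}

For $P\in\cP$, define
\[
U_P=P\cup\bigcup_Q\ \bigcup_{j=1}^{j(P,Q)}D_j(P,Q).
\]
Consider an edge of $\Gamma'$ from $u\in U_P$ to $v\notin U_P$. The vertex $v$ is within distance $4r$ of $P$ and is not in $P$, so it is good. The vertex $u$ is good as well, since $U_P$ contains all good $\Gamma'$-neighbors of $P$. So $u$ and $v$ lie in the same clique $Q$, in layers $j(P,Q)$ and $j(P,Q)+1$. It follows that at most $\sum_Qx(P,Q)$ edges of $\Gamma'$ leave $U_P$.

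The sets $U_P$ are disjoint, and each lies inside a cluster of $\cO$. Split each of them off as a new cluster. The resulting clustering refines $\cO$ and induces $\cP$ on $B$. Every new mistake is an edge of $\Gamma$ leaving some $U_P$. By~\eqref{eq:layers}, there are at most $|F_0|+p/r\le2p/r$ such edges.\qed
\end{proof}

\subsection{Attach the Bad Vertices to One Clique}\label{sec:one}

In this subsection $G=(V,E)$ is any labeled graph with a set $B$ such that $G-B$ is complete. We set aside $B$ and at most $r|B|$ good vertices, run \texttt{base} on the rest, and put the removed vertices back optimally.

Ideally we would set aside the union $Y$ of those optimal clusters in which bad vertices form a sizable fraction. There are too many possibilities for $Y$. The next lemma finds a subset of $Y$ that is cheap to separate from the rest of $Y$, and this will suffice.

\begin{lemma}\label{lem:grow}
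Given $Z\subseteq V$ and an integer $K\ge0$, one can compute in $(6r+6)^K\cdot\poly(n)$ time a family $\cF(Z,K)$ of at most $2(6r+6)^K$ sets, each obtained by adding at most $K$ vertices to $Z$, with the following property. For every $Y$ with $Z\subseteq Y\subseteq V$ and $|Y\setminus Z|\le K$, some $S\in\cF(Z,K)$ satisfies $S\subseteq Y$ and
\begin{equation}\label{eq:grow}
e^+(S,Y\setminus S)\le\frac1r\,e^+(S,V\setminus Y).
\end{equation}
\end{lemma}

\begin{proof}
Given a set $S$, order $V\setminus S$ as $v_1,\dots,v_N$ so that the numbers $d_i=e^+(S,\{v_i\})$ are nonincreasing, breaking ties by a fixed order. A \emph{step of size $j\ge1$} adds to $S$ any $j$ of the vertices $v_i$ with $i\le(r+1)j$. Let $\cF(Z,K)$ consist of $Z$ and all sets reachable from it by steps of total size at most $K$. The order is recomputed after each step.

From any set there are at most $\binom{(r+1)j}{j}\le(3r+3)^j$ steps of size $j$. An integer $\ell$ is an ordered sum of positive integers in at most $2^\ell$ ways. So at most $(6r+6)^\ell$ sequences of steps have total size $\ell$, which gives the bounds on size and time.

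Given $Y$, take an inclusion-maximal $S\in\cF(Z,K)$ with $S\subseteq Y$, and use the order defined by $S$. Let $y_i=|Y\cap\{v_1,\dots,v_i\}|$. If $(r+1)y_i\ge i$ for some $i\ge1$, then adding these $y_i$ vertices is a step. It stays inside $Y$, so the total size stays at most $K$, contradicting maximality. Thus $y_i<i/(r+1)$ for all $i$. With $d_{N+1}=0$, summation by parts gives
\[
e^+(S,Y\setminus S)=\sum_{i=1}^N(d_i-d_{i+1})\,y_i\le\sum_{i=1}^N\frac{(d_i-d_{i+1})\,i}{r+1}=\frac{e^+(S,V\setminus S)}{r+1}.
\]
Since $e^+(S,V\setminus S)=e^+(S,Y\setminus S)+e^+(S,V\setminus Y)$, this is~\eqref{eq:grow}.\qed
\end{proof}

The removed vertices are put back by standard dynamic programming over subsets.

\begin{lemma}\label{lem:dp}
Let $B\subseteq X\subseteq V$, let $\cA$ be a clustering of $G-X$, and let $\cP$ be a partition of $B$. Among the clusterings $\cC$ of $G$ with $\cC|_{V\setminus X}=\cA$ and $\cC|_B=\cP$, one with the fewest mistakes can be found in $3^{|X|}\cdot\poly(n)$ time. The same holds without the condition $\cC|_B=\cP$.
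\end{lemma}

\begin{proof}
Let $\omega(C)$ be the number of negative edges inside $C$ minus the number of positive edges inside $C$. Then $m_G(\cC)=|E^+|+\sum_{C\in\cC}\omega(C)$. Let $A_1,\dots,A_N$ be the clusters of $\cA$ followed by $|X|$ empty sets. Call $T\subseteq X$ \emph{allowed} if $T\cap B\in\cP\cup\{\emptyset\}$. If no partition is prescribed, every $T$ is allowed.

The feasible clusterings consist of the nonempty sets among $A_1\cup T_1,\dots,A_N\cup T_N$, where the $T_i$ are disjoint allowed sets with union $X$. Put $M_0(\emptyset)=0$ and $M_0(R)=\infty$ for $R\ne\emptyset$. For $R\subseteq X$, compute
\[
M_i(R)=\min_{T\subseteq R\text{ allowed}}\bigl(M_{i-1}(R\setminus T)+\omega(A_i\cup T)\bigr).
\]
The optimum is $|E^+|+M_N(X)$, and backtracking recovers a clustering. For each $i$ there are $3^{|X|}$ pairs $T\subseteq R$.\qed
\end{proof}

\noindent\textbf{Algorithm \texttt{one\_clique}}: clustering a clique together with the bad vertices

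Input: a labeled graph $G$, a set $B$ with $G-B$ complete, and a partition $\cP$ of $B$.

Output: a clustering of $G$ that induces $\cP$ on $B$.
\begin{enumerate}
\item For each $Z\subseteq B$ and each $S\in\cF(Z,r|B|)$:
\begin{enumerate}
\item Put $X=S\cup B$, and run \texttt{base} on the complete graph $G-X$ to obtain $\cA$.
\item Extend $\cA$ optimally to $G$ by Lemma~\ref{lem:dp}.
\end{enumerate}
\item Return the best clustering found.
\end{enumerate}

\begin{lemma}\label{lem:one}
Algorithm {\rm\texttt{one\_clique}} runs in $2^{O(|B|\,r\log r)}\cdot\poly(n)$ time, and its output has at most $\alpha(1+4/r)\opt(G,\cP)$ mistakes. If it is run without a prescribed partition, the same holds with $\opt(G)$ in place of $\opt(G,\cP)$.
\end{lemma}

\begin{proof}
There are at most $2^{|B|+1}(6r+6)^{r|B|}$ iterations, each with $|X|\le(r+1)|B|$. This gives the running time.

Let $\cO$ be a clustering attaining $\opt(G,\cP)$, or $\opt(G)$ if no partition is prescribed. A cluster $O\in\cO$ that meets $B$ is \emph{light} if $|O\setminus B|\le r|O\cap B|$, and \emph{heavy} otherwise. Let $Y$ be the union of the light clusters and $Z=Y\cap B$. Then $|Y\setminus Z|\le r|B|$. By Lemma~\ref{lem:grow}, some iteration uses a set $S$ with $Z\subseteq S\subseteq Y$ that satisfies~\eqref{eq:grow}. We analyze this iteration, whose choice does not depend on any random bits of \texttt{base}. Put
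\[
a=m_{G-X}(\cA),\qquad q=m_{G-X}(\cO|_{V\setminus X}),\qquad b=m_G(\cO)-q .
\]
Thus $b$ counts the mistakes of $\cO$ with an end in $X$. Also $a\le\alpha q$, in expectation if \texttt{base} is randomized. Step~1(b) is optimal, so it suffices to construct one cheap extension of $\cA$ that agrees with $\cO$ on $B$.

\emph{The extension.}
For a heavy cluster $O$, write $O^g=O\setminus B$. Since $O\cap S=\emptyset$, the set $O^g$ is a cluster of $\cO|_{V\setminus X}$. Choose $A_O\in\cA\cup\{\emptyset\}$ minimizing $|A_O\sd O^g|$, and take $\emptyset$ whenever it is a minimizer. If $A_O\ne\emptyset$, then $|A_O\sd O^g|<|O^g|$, which means that more than half of $A_O$ lies in $O^g$. Hence no cluster of $\cA$ is chosen twice. Let $\cC$ consist of
\begin{itemize}
\item the set $O\cap X=O\cap S$ for each light cluster $O$;
\item the set $(O\cap B)\cup A_O$ for each heavy cluster $O$;
\item the clusters of $\cA$ that were not chosen.
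\end{itemize}
This is a clustering with $\cC|_{V\setminus X}=\cA$ and $\cC|_X=\cO|_X$.

The clustering $\cC$ has $a$ mistakes inside $V\setminus X$. Among its mistakes with an end in $X$, at most $b$ are also mistakes of $\cO$. Each remaining mistake joins some $u\in X$ to some $v\notin X$, and exactly one of $\cC$ and $\cO$ places $u$ and $v$ together. We count these according to the type of $O=\cO(u)$.

\emph{Light clusters.}
Here $u\in S$, $v\in O\setminus S$, and the edge is positive. Since $Y$ is a union of clusters, every positive edge from $S$ to $V\setminus Y$ is a mistake of $\cO$ with an end in $X$. By~\eqref{eq:grow}, this case gives at most $b/r$ mistakes in total.

\emph{Heavy clusters.}
Here $u\in O\cap B$ and $v\in A_O\sd O^g$. By heaviness and the choice of $A_O$, the number of such pairs for one cluster $O$ is
\[
|O\cap B|\,|A_O\sd O^g|\le\frac1r\,|O^g|\,|A_O\sd O^g|\le\frac1r\sum_{x\in O^g}|\cA(x)\sd O^g| .
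\]
Over all heavy clusters, the total is at most
\[
\frac1r\sum_{x\in V\setminus X}\bigl|\cA(x)\sd(\cO(x)\setminus X)\bigr| .
\]
The sum counts twice each pair in $V\setminus X$ that is placed together by exactly one of $\cA$ and $\cO$. As $G-X$ is complete, such a pair is an edge, and so it is a mistake of one of them. This case therefore gives at most $2(a+q)/r$ mistakes.

Altogether,
\[
m_G(\cC)\le\Bigl(1+\frac2r\Bigr)a+\frac2r\,q+\Bigl(1+\frac1r\Bigr)b .
\]
Using $a\le\alpha q$ and $\alpha\ge1$, the right side is at most $\alpha(1+4/r)(q+b)=\alpha(1+4/r)\,m_G(\cO)$. The bound is linear in $a$, so the same calculation applies to expectations.\qed
\end{proof}

\subsection{Combine the Cliques}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Correlation Clustering on complete graphs has a polynomial-time $\alpha$-approximation, and fix $0<\varepsilon\le1/2$.
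\begin{enumerate}
\item Algorithm {\rm\texttt{lift}} is an $(\alpha+\varepsilon)$-approximation on general graphs and runs in $2^{O(\kappa)}\cdot\poly(n)$ time, where $\kappa$ is the vertex-deletion distance to a cluster graph.
\item In terms of the vertex-deletion distance $k\ge\kappa$ to a complete graph, the same ratio is achievable in $2^{O((k/\varepsilon)\log(1/\varepsilon))}\cdot\poly(n)$ time.
\end{enumerate}
Both algorithms are deterministic if the given algorithm is. If its guarantees hold in expectation, so do theirs.
\end{theorem}

\begin{proof}
The edge sets of $G[B],G_1,\dots,G_z$ partition $E$. So every clustering $\cC$ with $\cC|_B=\cP$ satisfies
\begin{equation}\label{eq:sum}
m_G(\cC)=m_{G[B]}(\cP)+\sum_{i=1}^z m_{G_i}(\cC|_{B\cup Q_i}).
\end{equation}
In particular, $m_{G[B]}(\cP)+\sum_i\opt(G_i,\cP)\le\opt(G,\cP)$. The clustering formed for $\cP$ in Step~2(b) of \texttt{lift} induces $\cC_i$ on $B\cup Q_i$ for every $i$. By~\eqref{eq:sum} and Lemma~\ref{lem:one}, it has at most $\alpha(1+4/r)\opt(G,\cP)$ mistakes.

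By Lemmas~\ref{lem:close} and~\ref{lem:split}, the deterministically computed list contains a partition with $\opt(G,\cP)\le(1+2/r)\opt(G)$. As $r\ge8$, the ratio is at most
\[
\alpha\Bigl(1+\frac4r\Bigr)\Bigl(1+\frac2r\Bigr)\le\alpha\Bigl(1+\frac7r\Bigr)\le\alpha+\varepsilon .
\]
There are $2^{O(\kappa/\gamma^2)}$ partitions in the list, and each needs at most $n$ calls to \texttt{one\_clique}. The total time is $2^{O(\kappa(\gamma^{-2}+r\log r))}\cdot\poly(n)$, where $\gamma$ and $r$ depend only on $\alpha$ and $\varepsilon$. This proves the first part.

For the second part, branch on nonadjacent pairs to find, in $2^k\cdot\poly(n)$ time, a set $B$ of size $k$ with $G-B$ complete. Run \texttt{one\_clique} once on $G$ without a prescribed partition, and apply Lemma~\ref{lem:one}.\qed
\end{proof}

For complete graphs, Cao et al.~\cite{Cao} give a randomized polynomial-time $(1.485+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Theorem~1.3 of the preprint~\cite{AK} gives expected cost at most $(4/3-10^{-63})\opt$ in expected polynomial time. We use these as \texttt{base}, in the second case with $\varepsilon=10^{-64}$.

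\begin{corollary}
Correlation Clustering on general graphs has a randomized $(1.485+\varepsilon)$-approximation in $2^{O(\kappa)}\cdot\poly(n)$ time for every fixed $\varepsilon>0$. Using~\cite[Theorem~1.3]{AK}, it has a randomized approximation with a constant ratio below $4/3$ in expected time $2^{O(\kappa)}\cdot\poly(n)$.
\end{corollary}

Finally, the ratio in Theorem~\ref{thm:main} is best possible in the following sense, for deterministic and for randomized algorithms.

\begin{corollary}\label{cor:threshold}
The infimum of the achievable constant ratios is the same for (i)~polynomial time on complete graphs, (ii)~FPT time with parameter $k$ on general graphs, and (iii)~time $2^{O(\kappa)}\cdot\poly(n)$ on general graphs.
\end{corollary}

\begin{proof}
An algorithm of type (iii) is of type (ii), because $\kappa\le k$. An algorithm of type (ii) runs in polynomial time on complete graphs, where $k=0$. Theorem~\ref{thm:main} turns an algorithm of type (i) into one of type (iii) with arbitrarily small loss.\qed
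\end{proof}

\section{Conclusion}

In time single-exponential in the distance to a cluster graph, Correlation Clustering can be approximated as well as on complete graphs, up to any fixed $\varepsilon$. Future improvements for complete graphs carry over directly.

The dependence on $\varepsilon$ leaves room for further work. The coefficient of $k$ in the exponent is $O(\varepsilon^{-1}\log\varepsilon^{-1})$, while that of $\kappa$ is $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. In particular, the ratio below $4/3$ comes with enormous constants. We do not know whether these coefficients can be made independent of $\varepsilon$. We also leave open whether a constant ratio is possible in $2^{o(k)}\cdot\poly(n)$ time. Since $k<n$, this would give a constant ratio on all graphs in $2^{o(n)}$ time.

\end{document}
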